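\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lmin}{\ell_{\min}}
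\newcommand{\lmax}{\ell_{\max}}
\newcommand{\net}[1]{\cN^{\ell,#1}_{L}}

\begin{document}

\title{An elementary error analysis for the deep Kolmogorov method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deep Kolmogorov method approximates the solution of a Kolmogorov partial differential equation (PDE) by fitting a neural network to simulated data. For heat PDEs, C\^impean, Do, Gonon, Jentzen, and Popescu bounded its mean squared error in terms of the network architecture, the number of sample points, and the optimization error. We give a short, self-contained proof of their theorem. For the approximation error we interpolate finitely many Fourier modes piecewise linearly. For the sampling error we round the parameters to a single grid that does not depend on the number of sample points, and use that the loss is non-negative. The argument also improves the rate in the network width from $2/(d+5)$ to $2/(d+1)$, where $d$ is the space dimension.
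\end{abstract}

\tableofcontents

\section{Introduction}

Among the deep learning methods for partial differential equations (PDEs), the deep Kolmogorov method (DKM) of Beck et al.\ \cite{BBGJJ} is one of the most direct. The Feynman--Kac formula identifies the solution of a linear Kolmogorov PDE as a regression function, and the method fits an artificial neural network (ANN) to simulated data by least squares.

For heat PDEs and ANNs with the rectified linear unit (ReLU) activation, C\^impean, Do, Gonon, Jentzen, \& Popescu \cite[Theorems 1.2 and 4.6]{CDGJP} proved an overall error bound for the DKM with convergence rates. To control the sampling error they smooth the activation function, apply a Sobolev embedding in the parameter space, and estimate moments of the loss and of its gradient whose order grows with the number of parameters. To control the approximation error they use the work of Mao \& Zhou \cite{MaoZhou}, which rests on Jackson operators and on an estimate for suprema of empirical processes.

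In this work we prove both theorems without these tools. Three observations make this possible.
\begin{enumerate}
\item[(i)] The bound to be proved already contains a term that decays only with the width of the ANN, and this term can absorb a rounding error. One parameter grid, chosen without reference to the sample size, is therefore enough. No logarithm of the sample size appears, so no argument is needed to remove it.
\item[(ii)] Only the lower deviations of the empirical loss have to be controlled uniformly. Since the loss is non-negative, the inequality $e^{-x}\le 1-x+x^2/2$ for $x\ge0$ does this, even though the data may be unbounded.
\item[(iii)] The required approximation rate is already exceeded if one keeps $J$ Fourier modes and spends $J+1$ neurons on each of them.
\end{enumerate}
Apart from elementary calculus and probability, we use only Parseval's identity, It\^o's formula, and the fact that the maximum of a Brownian motion over a bounded interval has finite moments of all orders.

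\subsection{Realization functions of artificial neural networks (ANNs)}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\lambda$ for the Lebesgue measure, and $s^+=\max\{s,0\}$ for the ReLU activation, which acts on vectors componentwise. The next definition is \cite[Definition 1.1]{CDGJP} in matrix notation.

\begin{definition}[ANNs]\label{def:ann}
An \emph{architecture} is a vector $\ell=(\ell_0,\dots,\ell_L)\in\N^{L+1}$ with $L\ge2$ and $\ell_L=1$. Its input dimension is $\ell_0$, the letter $L$ always denotes its depth, and we put
\[
\textstyle
\fd(\ell)=\sum_{k=1}^L\ell_k(\ell_{k-1}+1),\qquad
\lmin=\min\{\ell_1,\dots,\ell_{L-1}\},\qquad
\lmax=\max\{\ell_1,\dots,\ell_{L-1}\}.
\]
A vector $\theta\in\R^{\fd(\ell)}$ lists the entries of $A_1,b_1,\dots,A_L,b_L$, where $A_k\in\R^{\ell_k\times\ell_{k-1}}$ and $b_k\in\R^{\ell_k}$. Its \emph{realization function} $\net{\theta}\colon\R^{\ell_0}\to\R$ is given by
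\[
\cN^{\ell,\theta}_1(y)=A_1y+b_1,\qquad
\cN^{\ell,\theta}_{k}(y)=A_{k}\bigl(\cN^{\ell,\theta}_{k-1}(y)\bigr)^++b_{k}\quad(2\le k\le L).
\]
\end{definition}

\subsection{The error bound for the deep Kolmogorov method}

We collect the hypotheses of \cite{CDGJP} in Setting~\ref{setting} and then state the error bound.

\begin{setting}\label{setting}
Let $T,\kappa\in(0,\infty)$ and $d\in\N$. Let $u\colon[0,T]\times\R^d\to\R$ grow at most polynomially, be the restriction of a function in $C^2(\R^{d+1},\R)$,\footnote{This is how the space $C^2([0,T]\times\R^d,\R)$ is defined in \cite{CDGJP}.} and solve
\begin{equation}\label{eq:pde}
\tfrac{\partial}{\partial t}u+\tfrac{\kappa^2}{2}\Delta_xu=0\qquad\text{on }(0,T)\times\R^d.
\end{equation}
Let $D\subseteq\R^d$ be non-empty, open, and bounded, and put $Q=[0,T]\times D$. On a probability space $(\Omega,\mathcal F,\mathbb P)$ consider uniformly distributed points $Z_m=(\bbT_m,\bbX_m)$ of $Q$, $m\in\N$, and standard Brownian motions $(W^n_t)_{t\in[0,T]}$ in $\R^d$, $n\in\N$, all of them independent. For $M=(M_1,M_2)\in\N^2$, an architecture $\ell$ with $\ell_0=d+1$, and $\theta\in\R^{\fd(\ell)}$ define
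\begin{equation}\label{eq:loss}
Y_m=\frac1{M_2}\sum_{n=1}^{M_2}u\bigl(T,\bbX_m+\kappa W^{mM_2+n}_{T-\bbT_m}\bigr),
\qquad
\bbF_{M,\ell}(\theta)=\frac1{M_1}\sum_{m=1}^{M_1}\bigl|\net{\theta}(Z_m)-Y_m\bigr|^2 .
\end{equation}
\end{setting}

\begin{theorem}[C\^impean, Do, Gonon, Jentzen, \& Popescu]\label{thm:intro}
In Setting~\ref{setting} there is a constant $c\in(0,\infty)$ with the following property. If $R\in[c,\infty)$, $M\in\N^2$, $\ell$ is an architecture with $\ell_0=d+1$, and $\vartheta\colon\Omega\to[-R,R]^{\fd(\ell)}$ is a random variable, then
\begin{equation}\label{eq:intro}
\begin{split}
\E\Bigl[\int_Q|u(y)-\net{\vartheta}(y)|^2\dd y\Bigr]
&\le (R+\lmax)^{cL}M_1^{-1/2}+c\,\lmin^{-2/(d+5)}\\
&\quad+c\,\E\Bigl[\bbF_{M,\ell}(\vartheta)-\inf_{\theta\in[-R,R]^{\fd(\ell)}}\bbF_{M,\ell}(\theta)\Bigr].
\end{split}
\end{equation}
\end{theorem}

For $\kappa=1$ this is \cite[Theorem 1.2]{CDGJP}. It is contained in Corollary~\ref{cor:main} below, which has the rate $2/(d+1)$ in place of $2/(d+5)$. We deduce the corollary from Theorem~\ref{thm:main}, which also contains the more detailed estimate \cite[Theorem 4.6]{CDGJP}.

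The function $\bbF_{M,\ell}$ is the loss function of the DKM. It uses $M_1$ sample points $Z_m$, and each label $Y_m$ is an average over $M_2$ Brownian paths. The random vector $\vartheta$ stands for the output of an optimization method and may depend on the data in any measurable way. The three summands in \eqref{eq:intro} account for the sampling error, the approximation error, and the optimization error.

\subsection{Literature review}

The closest work is \cite{CDGJP}, which contains the only earlier proof of Theorem~\ref{thm:intro} known to us, as well as a broad survey of error analyses for deep learning methods for PDEs. Here we discuss only the work that bears on our argument.

Splitting the error of a least squares estimator and discretizing the hypothesis class are classical steps; see Barron \cite{Barron} and Cucker \& Smale \cite{CuckerSmale}. For Kolmogorov PDEs with bounded data, Berner, Grohs, \& Jentzen \cite{BGJ} combine covering numbers with Hoeffding's inequality. Xiao \& Wang \cite{XiaoWang} extend this to polynomially growing data by a truncation argument. Both works use ANNs with clipped output. When the mesh of the cover shrinks with the sample size, a logarithm of the sample size enters the bound, as in \cite{Barron,JentzenWelti}. The usual ways to avoid it are chaining (see \cite[Chapter 13]{BLM}) or symmetrization followed by the contraction principle (see \cite{BartlettMendelson}). In \cite{CDGJP} the Sobolev embedding serves this purpose. Observation (i) makes all of these unnecessary.

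The inequality behind observation (ii), namely that sums of independent non-negative random variables with finite second moments have sub-Gaussian lower tails, is taken from Maurer \cite{Maurer}. General one-sided uniform bounds for unbounded losses can be found in \cite{CGM,EEP}. An error decomposition in expectation with a one-sided sampling term is used, for example, in \cite[Subsection 4.1]{JWY}.

Observation (iii) follows a familiar pattern, in which a trigonometric polynomial is approximated term by term; compare Mhaskar \& Micchelli \cite{MhaskarMicchelli} and Hsu et al.\ \cite{HSSV}. Better approximation rates than ours are known for shallow ReLU ANNs \cite{MaoZhou,MSX}, but they take more work and are not needed here.

The individual tools are thus known. What we contribute is observation (i) and the resulting short proof, in which every lemma is proved in full. Because the rounding error is charged to the width term, our argument does not reproduce the auxiliary estimate \cite[Proposition 4.5]{CDGJP}, which has no such term and allows unbounded sample points. The argument shows that the main theorems do not need that estimate.

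\subsection{Structure of this article}

Section~\ref{sec:apriori} bounds the size of an ANN and its Lipschitz constant with respect to the parameters. Section~\ref{sec:approx} constructs ANNs with bounded parameters that approximate a given $C^2$-function. Section~\ref{sec:dkm} treats the sampling error and combines the pieces into Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\section{An explicit a priori estimate for ANNs}\label{sec:apriori}

The following lemma is a crude form of a well-known estimate (cf.\ \cite[Theorem 2.6]{BGJ} and \cite[Section 2]{CDGJP}). It is convenient to have one number $B$ that bounds both the realization function and its Lipschitz constant.

\begin{lemma}\label{lem:apriori}
Let $\ell$ be an architecture, let $r,R\in[1,\infty)$, and put $B=(3r\ell_0R\lmax)^L$. Then for all $y\in[-r,r]^{\ell_0}$ and $\theta,\eta\in[-R,R]^{\fd(\ell)}$ we have
\[
|\net{\theta}(y)|\le B
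\qquad\text{and}\qquad
|\net{\theta}(y)-\net{\eta}(y)|\le B\|\theta-\eta\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
Put $\delta=\|\theta-\eta\|_\infty$ and $w=\ell_0\lmax$, so that every weight matrix has at most $w$ columns. Let $(A,b)$ and $(A',b')$ be corresponding layers of $\theta$ and $\eta$. Suppose that their inputs $z,z'$ satisfy, for some $s\ge1$,
\begin{equation}\label{eq:invariant}
\|z\|_\infty\le s,\qquad \|z'\|_\infty\le s,\qquad \|z-z'\|_\infty\le s\delta .
\end{equation}
Then $Az+b$ and $A'z'+b'$ have maximum norm at most $Rws+R$, and their difference satisfies
\[
\|A(z-z')+(A-A')z'+(b-b')\|_\infty\le (Rws+ws+1)\delta .
\]
Hence the outputs satisfy \eqref{eq:invariant} with $3Rws$ in place of $s$, and applying the ReLU activation preserves this. Starting from $z=z'=y$ and $s=r$, we arrive after $L$ layers at $s=r(3Rw)^L\le B$.
\end{proof}

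\section{Error estimates for ANN approximations with bounded parameters}\label{sec:approx}

We first write piecewise linear interpolation as a sum of neurons. We then apply this to each term of a Fourier partial sum.

\subsection{Error estimates for functions of one variable}

\begin{lemma}\label{lem:interp}
Let $J\in\N$, $a\in[0,\infty)$, and let $g\in C^2([-1,1],\R)$ satisfy $|g|,|g'|,|g''|\le a$. Then there is a function $\tilde g(s)=\sum_{j=0}^J\alpha_j(\omega_js+\beta_j)^+$ with $|\alpha_j|\le2a$ and $|\omega_j|,|\beta_j|\le1$ such that $|g-\tilde g|\le aJ^{-2}$ on $[-1,1]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Put $s_j=-1+2j/J$ and $\sigma_0=0$. For $1\le j\le J$ let $\sigma_j\in[-a,a]$ be the slope of the chord of $g$ over $[s_{j-1},s_j]$. On $[-1,1]$ the function
\[
\tilde g(s)=g(-1)\,(0\cdot s+1)^++\sum_{j=1}^J(\sigma_j-\sigma_{j-1})(s-s_{j-1})^+
\]
is the piecewise linear interpolant of $g$ at $s_0,\dots,s_J$. For $s\in[s_{j-1},s_j]$ the remainder formula for linear interpolation gives $|g(s)-\tilde g(s)|\le\frac a2(s-s_{j-1})(s_j-s)\le aJ^{-2}$.
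\end{proof}

\subsection{Error estimates for shallow and deep ANN approximations}

\begin{prop}\label{prop:approx}
Let $\nu\ge2$ be an integer, let $Q\subseteq\R^\nu$ be bounded and measurable, and let $f\in C^2(\R^\nu,\R)$. Then there is $C\in[1,\infty)$ such that for every architecture $\ell$ with $\ell_0=\nu$ some $\theta\in[-C,C]^{\fd(\ell)}$ satisfies
\[
\int_Q|f(y)-\net{\theta}(y)|^2\dd y\le C\,\lmin^{-2/\nu}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
A dilation of $\R^\nu$ changes the integral and the first weight matrix only by fixed factors, so we may assume that $Q$ lies in the unit ball. After multiplying $f$ by a smooth cutoff function that equals $1$ on this ball, we may also assume that $f$ has compact support in $(-\pi,\pi)^\nu$. Let $\hat f_k$, $k\in\Z^\nu$, be the Fourier coefficients of $f$ on this cube. By integration by parts, the continuous function $f-\Delta f$ has the Fourier coefficients $(1+\|k\|^2)\hat f_k$. Parseval's identity therefore yields
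\begin{equation}\label{eq:parseval}
a:=\Bigl(\sum_{k\in\Z^\nu}(1+\|k\|^2)^2|\hat f_k|^2\Bigr)^{1/2}<\infty .
\end{equation}
Write $k=\|k\|e_k$ with a unit vector $e_k$, and put $g_k(s)=\operatorname{Re}\bigl(\hat f_k\exp(\mathbf i\|k\|s)\bigr)$. Then $|g_k|$, $|g_k'|$, and $|g_k''|$ are at most $(1+\|k\|^2)|\hat f_k|\le a$, so Lemma~\ref{lem:interp} applies to every $g_k$ with the same $a$.

Let $n=\lmin$. If $n<4^\nu$, then $\theta=0$ suffices, provided that $C\ge16\int_Q|f|^2$. Otherwise put $K=\lfloor\frac12n^{1/(2\nu)}\rfloor\ge1$, $\Lambda=\{k\in\Z^\nu\colon\|k\|_\infty<K\}$, and $J=\#\Lambda=(2K-1)^\nu$. Then
\[
K\ge\tfrac14n^{1/(2\nu)},\qquad J\ge K^2,\qquad J(J+1)\le(2K)^{2\nu}\le n .
\]
Let $\tilde g_k$ be given by Lemma~\ref{lem:interp} with this $J$, and define
\[
S(y)=\sum_{k\in\Lambda}g_k(e_k\cdot y),\qquad \phi(y)=\sum_{k\in\Lambda}\tilde g_k(e_k\cdot y).
\]
On $Q$ we have $|S-\phi|\le J\cdot aJ^{-2}\le aK^{-2}$. Since $f$ is real and $\Lambda=-\Lambda$, the function $S$ is the Fourier partial sum of $f$ over $\Lambda$. Parseval's identity and \eqref{eq:parseval} thus give
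\[
\int_Q|f-S|^2\le(2\pi)^\nu\sum_{k\notin\Lambda}|\hat f_k|^2\le(2\pi)^\nu a^2K^{-4}.
\]
As $\lambda(Q)\le(2\pi)^\nu$, we conclude that $\int_Q|f-\phi|^2\le4(2\pi)^\nu a^2K^{-4}\le4^5(2\pi)^\nu a^2n^{-2/\nu}$.

Finally, $\phi$ is a linear combination of $J(J+1)\le n$ neurons. Place these in the first hidden layer. Let each further hidden layer copy them by means of an identity block, which is possible because $(s^+)^+=s^+$. Put the coefficients into the output layer and set all other parameters to zero. The resulting $\theta$ satisfies $\net{\theta}=\phi$ and $\|\theta\|_\infty\le\max\{1,2a\}$.
\end{proof}

\section{Error estimates for the deep Kolmogorov method}\label{sec:dkm}

Two standard facts remain to be recorded: the labels $Y_m$ are unbiased, and averages of non-negative random variables rarely fall far below their means. The main estimate follows in Subsection~\ref{subsec:main}.

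\subsection{Feynman--Kac representation for the labels}

\begin{lemma}\label{lem:fk}
In Setting~\ref{setting} there is $r\in[1,\infty)$ such that, for every $M_2\in\N$, the pairs $(Z_m,Y_m)$, $m\in\N$, are independent and identically distributed (i.i.d.), $\E[Y_1^4]\le r^4$, and $\E[Y_1\,|\,Z_1]=u(Z_1)$ almost surely.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:fk}]
The pairs are i.i.d.\ because different $m$ use disjoint blocks of Brownian motions in \eqref{eq:loss}. Since $D$ is bounded and $u$ grows at most polynomially, there is $q\in[1,\infty)$ such that
\[
|u(t,x+\kappa W^n_s)|\le G_n:=q\Bigl(1+\max_{\tau\in[0,T]}\|W^n_\tau\|\Bigr)^q
\qquad(s,t\in[0,T],\ x\in D,\ n\in\N).
\]
By convexity, $\E[Y_1^4]\le\E[G_1^4]=:r^4<\infty$. Now fix $(t,x)\in Q$. By It\^o's formula and \eqref{eq:pde}, the process $u(t+s,x+\kappa W^n_s)$, $s\in[0,T-t]$, is a local martingale. It is dominated by the integrable random variable $G_n$, so it is a martingale. Hence $\E[u(T,x+\kappa W^n_{T-t})]=u(t,x)$. As $Z_1$ is independent of the Brownian motions, this gives $\E[Y_1\,|\,Z_1]=u(Z_1)$.
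\end{proof}

\subsection{A one-sided error estimate for the Monte Carlo method}

The next lemma combines the exponential moment bound of \cite{Maurer} with the usual estimate for the expectation of a finite maximum (see \cite[Section 2.5]{BLM}).

\begin{lemma}\label{lem:mc}
Let $\cG$ be a non-empty finite set, $N\in\N$, and $v\in(0,\infty)$. For each $\eta\in\cG$ let $X_1(\eta),\dots,X_N(\eta)$ be i.i.d.\ non-negative random variables with $\E[X_1(\eta)^2]\le v^2$, and put $H(\eta)=\E[X_1(\eta)]-\frac1N\sum_{m=1}^NX_m(\eta)$. Then
\[
\E\Bigl[\max_{\eta\in\cG}H(\eta)\Bigr]\le v\bigl(\tfrac12+\ln\#\cG\bigr)N^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mc}]
Put $\tau=v^{-1}N^{-1/2}$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
\[
\E\bigl[e^{-\tau X_1(\eta)}\bigr]\le1-\tau\E[X_1(\eta)]+\tfrac1{2N}\le\exp\bigl(-\tau\E[X_1(\eta)]+\tfrac1{2N}\bigr).
\]
By independence, $\E[e^{\tau NH(\eta)}]\le e^{1/2}$. Jensen's inequality now yields
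\[
\exp\Bigl(\tau N\,\E\Bigl[\max_{\eta\in\cG}H(\eta)\Bigr]\Bigr)\le\sum_{\eta\in\cG}\E\bigl[e^{\tau NH(\eta)}\bigr]\le e^{1/2}\,\#\cG ,
\]
and it remains to take logarithms.
\end{proof}

\subsection{Estimates for the overall error}\label{subsec:main}

In the following theorem $R$ bounds the parameters produced by the optimization method, and $\rho$ bounds the parameters with which they are compared.

\begin{theorem}\label{thm:main}
In Setting~\ref{setting} there is a constant $c\in[1,\infty)$ with the following property. If $\rho,R\in[1,\infty)$, $M\in\N^2$, $\ell$ is an architecture with $\ell_0=d+1$, and $\vartheta\colon\Omega\to[-R,R]^{\fd(\ell)}$ is a random variable, then
\begin{equation}\label{eq:main}
\begin{split}
\E\Bigl[\int_Q|u(y)-\net{\vartheta}(y)|^2\dd y\Bigr]
&\le c^L\,\fd(\ell)\,(R\lmax)^{2L+1}M_1^{-1/2}+c\,\lmin^{-2/(d+1)}+c\,\mathbf 1_{\{\rho<c\}}\\
&\quad+\lambda(Q)\,\E\Bigl[\bbF_{M,\ell}(\vartheta)-\inf_{\theta\in(-\rho,\rho)^{\fd(\ell)}}\bbF_{M,\ell}(\theta)\Bigr].
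\end{split}
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r$ from Lemma~\ref{lem:fk}, enlarged so that $Q\subseteq[-r,r]^{d+1}$, and put $\gamma=3r(d+1)$. Take $C$ from Proposition~\ref{prop:approx}, applied with $\nu=d+1$ to a $C^2$-extension of $u$. These constants do not depend on $\rho,R,M,\ell,\vartheta$. Write $p=\fd(\ell)$ and $\bbF=\bbF_{M,\ell}$, and let $B=(\gamma R\lmax)^L$ be the number from Lemma~\ref{lem:apriori}. Note that $B\ge\max\{r,3R,\lmin\}$. For deterministic $\theta\in\R^p$ define
\[
X_m(\theta)=|\net{\theta}(Z_m)-Y_m|^2,\qquad
\cR(\theta)=\E[X_1(\theta)],\qquad
H(\theta)=\cR(\theta)-\bbF(\theta),
\]
and $\cE(\theta)=\int_Q|u(y)-\net{\theta}(y)|^2\dd y$. All of these are continuous in $\theta$. By Lemma~\ref{lem:apriori} we have $0\le X_m(\theta)\le(B+|Y_m|)^2$ on $[-R,R]^p$, so $\bbF(\vartheta)$ and $H(\vartheta)$ are integrable random variables.

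\smallskip
\emph{Step 1: Error decomposition.} Since $\E[Y_1\,|\,Z_1]=u(Z_1)$ and $Z_1$ is uniformly distributed on $Q$, we have $\cR(\theta)=\cE(\theta)/\lambda(Q)+\E[|u(Z_1)-Y_1|^2]$. For every deterministic $\theta^*\in\R^p$ it follows that
\[
\bigl(\cE(\vartheta)-\cE(\theta^*)\bigr)/\lambda(Q)=\cR(\vartheta)-\cR(\theta^*)=\bbF(\vartheta)-\bbF(\theta^*)+H(\vartheta)-H(\theta^*),
\]
and $\E[H(\theta^*)]=0$. Take $\theta^*$ from Proposition~\ref{prop:approx} if $\rho>C$, and take $\theta^*=0$ otherwise. In both cases $\theta^*\in(-\rho,\rho)^p$, and hence
\begin{equation}\label{eq:decomp}
\begin{split}
\E[\cE(\vartheta)]&\le C\lmin^{-2/(d+1)}+\mathbf 1_{\{\rho\le C\}}\int_Q|u|^2\\
&\quad+\lambda(Q)\,\E\Bigl[\bbF(\vartheta)-\inf_{\theta\in(-\rho,\rho)^p}\bbF(\theta)\Bigr]+\lambda(Q)\,\E[H(\vartheta)].
\end{split}
\end{equation}

\emph{Step 2: Rounding.} The grid $\cG=(B^{-3}\Z^p)\cap[-R,R]^p$ has at most $(3RB^3)^p\le B^{4p}$ points. Rounding the coordinates of $\theta\in[-R,R]^p$ towards zero gives $\eta\in\cG$ with $\|\theta-\eta\|_\infty\le B^{-3}$. By Lemma~\ref{lem:apriori},
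\begin{align*}
|X_m(\theta)-X_m(\eta)|
&=|\net{\theta}(Z_m)-\net{\eta}(Z_m)|\,|\net{\theta}(Z_m)+\net{\eta}(Z_m)-2Y_m|\\
&\le2B^{-2}(B+|Y_m|)=:\xi_m .
\end{align*}
The random variable $\xi_m$ does not depend on $\theta$, and $\E[\xi_m]\le4/B$ because $\E[|Y_m|]\le r\le B$. Thus, at every point of $\Omega$,
\[
H(\vartheta)\le\frac4B+\frac1{M_1}\sum_{m=1}^{M_1}\xi_m+\max_{\eta\in\cG}H(\eta).
\]
For $\eta\in\cG$ we have $\E[X_1(\eta)^2]\le\E[(B+|Y_1|)^4]\le(2B)^4$. Lemma~\ref{lem:mc} with $v=4B^2$ and $N=M_1$ therefore gives
\begin{equation}\label{eq:sampling}
\E[H(\vartheta)]\le 8B^{-1}+4B^2\bigl(\tfrac12+4p\ln B\bigr)M_1^{-1/2}.
\end{equation}

\emph{Step 3: Constants.} We have $B^{-1}\le\lmin^{-1}\le\lmin^{-2/(d+1)}$ and $1\le\ln B\le L\gamma R\lmax$. Hence \eqref{eq:sampling} implies
\[
\E[H(\vartheta)]\le8\,\lmin^{-2/(d+1)}+18\,pL\,(\gamma R\lmax)^{2L+1}M_1^{-1/2}.
\]
Inserting this into \eqref{eq:decomp} proves \eqref{eq:main} for any $c\ge C+8\lambda(Q)+\int_Q|u|^2$ that is so large that $c^L\ge18\lambda(Q)L\gamma^{2L+1}$ for all $L\in\N$.
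\end{proof}

Theorem~\ref{thm:main} with $\rho=R_1$ and $R=R_2$ implies \cite[Theorem 4.6]{CDGJP}. Indeed, that result has the same indicator term and the same factor $\lambda(Q)=T\lambda(D)$ in front of the optimization error. Its other two terms are $c^L\fd(\ell)^{4q}(\max\{R_1,R_2\}\lmax)^{2L+2}M_1^{-1/2}$, where $q\ge1$ is a growth exponent of $u(T,\cdot)$, and $c\,\lmin^{-2/(d+5)}$. These are at least as large as the first two terms in \eqref{eq:main}. To obtain Theorem~\ref{thm:intro} we only have to simplify the prefactor.

\begin{cor}\label{cor:main}
The assertion of Theorem~\ref{thm:intro} holds, even with $\lmin^{-2/(d+1)}$ in place of $\lmin^{-2/(d+5)}$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $c_0$ be the constant from Theorem~\ref{thm:main}, put $c=\max\{c_0+d+11,\lambda(Q)\}$, and let $R\ge c$. We apply \eqref{eq:main} with $\rho=R$, so that the indicator term vanishes. The optimization error in \eqref{eq:main} is at most the one in \eqref{eq:intro}, and the latter is non-negative, so its factor $\lambda(Q)$ may be increased to $c$. Finally, put $P=R+\lmax\ge2$. From $\fd(\ell)\le(d+2)LP^2$, $R\lmax\le P^2$, and $x\le P^x$ for $x\ge0$ we obtain
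\[
c_0^L\,\fd(\ell)\,(R\lmax)^{2L+1}\le P^{c_0L}\,P^{d+L+4}\,P^{4L+2}\le P^{cL}.\qedhere
\]
\end{proof}

\begin{remark}
It is suggested in \cite[Subsection 1.2]{CDGJP} that the rate $1/2$ in $M_1$ might be raised to $1$. For a bound of the form \eqref{eq:intro}, observation (i) gives every rate $\beta\ge1/2$. Indeed, let $c$ and $P$ be as in the last proof and put $x=P^{cL}M_1^{-1/2}$. Distinguishing the cases $Px\le1$ and $Px>1$, we find
\[
x\le P^{-1}+(Px)^{2\beta}\le\lmin^{-2/(d+1)}+P^{2\beta(c+1)L}M_1^{-\beta}.
\]
So Corollary~\ref{cor:main} remains true with $M_1^{-\beta}$ in place of $M_1^{-1/2}$ if $c$ is replaced by $2\beta(c+1)$. This does not reduce the number of samples needed for a given accuracy. It shows that the exponent of $M_1$ in \eqref{eq:intro} can be traded against the unspecified exponent $cL$, which explains why a single grid suffices.
\end{remark}

\end{document}
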